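# Local coordination of paired resources in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the border patrol game of Bucarey, Casorrán, Labbé, Ordóñez and Figueroa, adjacent precincts pair up, and each night's matching is drawn centrally. We ask over what distance the precincts must share randomness if they know the optimal coverage in advance and make the draw themselves. We show that on every graph a radius of $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ suffices to give every pairing and every target exactly $1-\varepsilon$ times its prescribed probability. The bound does not depend on the size or the degrees of the graph. The number of patrols then becomes random: it respects the budget in expectation, and with probability close to one when the budget is large and $\varepsilon$ is small. A radius of $\Omega(1/\varepsilon)$ can be necessary even on a path, and this order is attained on planar graphs. For teams of three mutually adjacent precincts, there is a fixed accuracy that no bounded radius achieves on all 4-regular graphs.

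*Keywords:* OR in Defence, Stackelberg Games, Matching Polytope, Finite Dependence

## 1. Introduction

This article studies how much coordination is needed to execute a mixed strategy in the Stackelberg Security Game of [3]. In that game a patrol is staffed by two adjacent precincts and guards one target of either precinct. Solving the game gives probabilities for pairings and targets, from which a deployment must be drawn every night. Both sampling methods of [3] draw it for the whole border at once. We study whether the draw can be made locally.

### 1.1. Motivational Example

Consider precincts along a line, and a strategy that tosses one coin to choose between the even and the odd edges. The result of the toss must reach every precinct. Moreover, a smuggler who sees one patrol learns the pairings along the entire border.

A simple remedy is to cut the line at random into long districts and toss one coin per district. Only the pairings that cross a cut are lost. This remedy fails on well-connected graphs, since any partition of an expander into small districts cuts a constant fraction of its edges. It is therefore not clear that local coordination can be nearly optimal in general.

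### 1.2. Problem statement

The precinct graph and the solution of the game are known to all precincts. Each night every precinct draws a private random seed, reads the seeds within distance $r$, and determines its partner and target. We ask how large $r$ must be for every target to retain a fraction $1-\varepsilon$ of its coverage. Regions more than $2r$ apart then behave independently, so $r$ also limits how far information can leak.

### 1.3. Literature Review

The loss suffered by defenders who randomize separately is studied in [11], and attackers who observe part of a deployment are studied in [16]. Here we quantify the distance over which coordination is needed.

Two results on matchings are closest to ours. Kahn and Kayll [12] show that the hard-core distribution with marginals in $1-\varepsilon$ times the matching polytope is *approximately* independent beyond a distance that does not depend on the graph; see also [10, Theorem 2.9]. This does not give exact independence. Lemma 3.1 of the recent preprint [15] approximates the edge marginals of a random matching by a local algorithm. It covers the more general setting of a random host graph, but it assumes bounded degree, and its radius is a function of the degree bound and the accuracy. For a fixed graph, we obtain exact independence and a multiplicative guarantee on every edge, with a radius that is degree-free and nearly optimal.

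Our construction uses several known ideas. Merging matchings two at a time, after cutting long alternating paths, is due to Arora, Frieze and Kaplan [1]; see also [5]. Repeated degree halving is standard in distributed rounding [8], where the number of halvings grows with the maximum degree. We place the cuts by the winnowing rule of [14]. Odd sets are handled by the Goldberg–Seymour theorem [6].

### 1.4. Contributions

We prove that radius $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ suffices on every graph when the number of patrols is allowed to fluctuate (Theorem 1). The main difficulty is that edges of large probability are subject to blossom inequalities, while edges of small probability can be arbitrarily numerous. We round the former while reserving precincts for the latter. A covariance bound, independent of the number of matchings merged, shows that the reserved precincts can be paired with little waste.

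The radius is optimal up to the factor $\log^2(1/\varepsilon)$ (Theorem 2). On planar graphs a standard clustering argument removes this factor (Theorem 3). For teams of three, an extension proposed in [3], the radius may have to grow with the graph (Theorem 4).

### 1.5. Structure of the Article

Section 2 gives the model and the main theorem. Section 3 describes the sampler, and Section 4 proves it correct. Section 5 treats lower bounds, planar graphs and larger teams. Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Problem Formulation

### 2.1. Patrols and coverage

Let $G=(V,E)$ be a finite simple graph of precincts, with disjoint target sets $J_v$. For $e=uv$ write $J_e=J_u\cup J_v$. A *deployment* is a matching $M$, of any size, with one protected target in $J_e$ for each $e\in M$.

Let $\mathcal P(G)$ be the convex hull of the matchings of $G$, described by the degree and blossom inequalities [7]. A feasible solution of formulation (BP) in [3] provides nonnegative vectors $(\mathbf c,\mathbf z,\mathbf g)$ with

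$$
\mathbf z\in\mathcal P(G),\qquad \sum_{e}z_e=m,\qquad \sum_{j\in J_e}g_{e,j}=z_e,\qquad \sum_{e:\,j\in J_e}g_{e,j}=c_j. \tag{2.1}
$$

Here $m$ is the budget of patrols and $c_j$ is the coverage of target $j$.

### 2.2. Local samplers

The *state* of a precinct is its edge in $M$, if any, together with that edge's target when targets are specified. A random matching or deployment is **$r$-local** if there are independent seeds, one per precinct, such that each state is a function of the seeds within distance $r$. These functions may depend on $G$ and on $(\mathbf c,\mathbf z,\mathbf g)$. Randomness attached to an edge is stored in the seed of one of its ends.

A random deployment is **$d$-dependent** if the states on any two sets of precincts at distance greater than $d$ are independent. An $r$-local deployment is $2r$-dependent. Finite dependence is in general a weaker property than locality [9], and our lower bounds assume only the weaker one.

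**Theorem 1.** *There is an absolute constant $C$ with the following property. For every graph $G$, every $\mathbf z\in\mathcal P(G)$ and every $\varepsilon\in(0,1/2]$, there is an $r$-local random matching $M$ with*

$$
r\le C\varepsilon^{-1}\log^2(1/\varepsilon),\qquad \Pr(e\in M)=(1-\varepsilon)z_e\quad\forall e\in E .
$$

*If $m=\sum_e z_e\ge1$, it can be chosen so that also*

$$
\Pr(|M|>m)\le \varepsilon+\frac{C\log(1/\varepsilon)}{\varepsilon^3m}. \tag{2.2}
$$

The budget cannot be enforced with certainty. If $z_e=1/2$ on $2m$ mutually distant edges, these edges appear independently, so all of them appear with positive probability.

**Corollary 1.** *Let $(\mathbf c,\mathbf z,\mathbf g)$ satisfy (2.1) and let $\varepsilon\in(0,1/2]$. There is an $r$-local deployment, with $r$ and $|M|$ bounded as in Theorem 1, that protects each target $j$ with probability $(1-\varepsilon)c_j$. Suppose that an attacker adaptively inspects any number of precincts. Conditionally on his observations, each target $j$ farther than $2r$ from all inspected precincts is still protected with probability $(1-\varepsilon)c_j$.*

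*Proof.* We may assume $r\ge1$. Let each $e\in M$ independently choose target $j$ with probability $g_{e,j}/z_e$. This is $r$-local, and (2.1) gives the coverage. Now fix the attacker's own randomness. A sequence of observations is the event that certain precincts have certain states. This event is independent of the state of any precinct farther than $2r$ from them. □

In a zero-sum game, the defender's guaranteed payoff therefore drops by at most $\varepsilon$ times the largest difference between a protected and an unprotected payoff. In a general-sum game, the attacker's original response remains an approximate best response, though not necessarily an exact one.

## 3. Algorithms

We first describe a halving step and two ways of iterating it. We then assemble the sampler.

### 3.1. Halving

A *conflict graph* is a finite graph whose components are paths and even cycles. We call its nodes *items*. Fix an integer $L\ge2$ and put $\rho=1-2/(L+1)$.

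**Algorithm 1.** Halving a conflict graph.

- **Step 1.** Give the items independent uniform labels in $[0,1]$. In each component with more than $2L$ items, *cut* every item that has the smallest label among some $L$ consecutive items. Let $\pi_x$ be the probability that item $x$ is cut.
- **Step 2.** The uncut items form connected bipartite *pieces*. In each piece, the item with the smallest label tosses a fair coin to select its own side of the bipartition or the other, possibly empty, side.
- **Step 3.** Keep each selected item $x$ independently with probability $\rho/(1-\pi_x)$.

**Lemma 1.** *We have $\pi_x\le1-\rho$, so Algorithm 1 is well defined. No two kept items are adjacent, and each item is kept with probability exactly $\rho/2$. Whether $x$ is kept is determined by the conflict graph and the random choices within distance $2L$ of $x$.*

The proof is in Appendix A.

Below, items are copies of edges, adjacent items share an end, and adjacencies at a vertex are determined by the items present there. Fresh randomness is attached in advance to every potential item in every round. One round of halving then increases the radius of a local construction by $O(L)$.

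### 3.2. Iterated halving

Let $N=2^k$. The *tournament* on matchings $M_1,\dots,M_N$ has $k$ rounds. In each round, the current matchings are grouped into consecutive pairs. The items of a pair are the edges of its two matchings, a common edge being counted twice. Two items conflict if they share an end. This conflict graph is bipartite with maximum degree at most two, so Algorithm 1 applies and replaces the pair by one matching.

**Lemma 2.** *Suppose that edge $e$ lies in $\mu_e$ of the fixed matchings $M_1,\dots,M_N$. Let $X_e$ indicate that $e$ is in the output of the tournament. Then*

$$
\mathbb E X_e=\rho^k\frac{\mu_e}{N},\qquad \sum_f|\operatorname{Cov}(X_e,X_f)|\le 9L\frac{\mu_e}{N}.
$$

The proof is in Appendix B. In a bipartite multigraph, no decomposition into matchings is needed.

**Lemma 3.** *Let $H$ be a bipartite multigraph of maximum degree at most $N=2^k$. Then $k$ rounds of halving produce a matching that contains each edge copy with probability $\rho^k/N$.*

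*Proof.* In each round, pair off the surviving copies at every vertex in a fixed order, leaving at most one unpaired. Two copies conflict if they are paired at some vertex. Each copy has at most one partner at each end. Along a cycle of conflicts, the pairing vertices alternate between the two sides of $H$, so the cycle is even. Thus Lemma 1 applies. A round turns a degree of at most $2^i$ into a degree of at most $2^{i-1}$, and keeps each copy with conditional probability $\rho/2$. □

### 3.3. The sampler

We use the Goldberg–Seymour theorem in the following form.

**Theorem (Chen, Jing and Zang [6]).** *Suppose that a loopless multigraph has maximum degree at most $N-1$, and that every vertex set $U$ of odd size at least three spans at most $N(|U|-1)/2$ edges. Then its edges can be partitioned into $N$ matchings.*

Set

$$
\gamma=\frac{\varepsilon}{1000},\qquad k=\lceil15\log_2(1/\gamma)\rceil,\qquad N=2^k,\qquad L=\lceil 2k/\gamma\rceil .
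$$

Since $1/\gamma\ge2000$, we have

$$
\gamma^{-15}\le N\le2\gamma^{-15},\qquad L\le\gamma^{-2},\qquad \rho^k\ge1-\gamma. \tag{3.1}
$$

Call an edge *heavy* if $z_e\ge\gamma^{13}$ and *light* otherwise. Let $\ell_v\le1$ be the sum of $z_e$ over the light edges at $v$. Form $G'$ from the heavy edges by adding a pendant edge $vv'$ at every $v\in V$, and define

$$
z'_e=(1-\gamma)z_e\quad(e\text{ heavy}),\qquad z'_{vv'}=(1-\gamma)\ell_v+\gamma .
$$

Then $\mathbf z'\in\mathcal P(G')$. Indeed, with probability $1-\gamma$, draw a matching with marginals $\mathbf z$ and replace each light edge $uv$ by $uu'$ and $vv'$. With probability $\gamma$, take all pendant edges.

Consequently, the multigraph with $\mu_e=\lfloor(N-1)z'_e\rfloor$ copies of each edge of $G'$ satisfies the hypotheses of the Goldberg–Seymour theorem. Fix a partition of it into matchings $M_1,\dots,M_N$. This is done once, in advance, and uses no randomness.

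**Algorithm 2.** Local sampling of a matching. Each step uses fresh, independent randomness.

- **Step 1 (heavy edges).** Run the tournament on $M_1,\dots,M_N$ to obtain $M'$. Let $Y_v$ indicate that $vv'\in M'$, in which case $v$ is reserved for a light edge. Define the constants
$$
a_v=\mathbb E Y_v,\qquad b_{uv}=\frac{z_{uv}\,|\operatorname{Cov}(Y_u,Y_v)|}{a_ua_v}\quad(uv\text{ light}).
$$
- **Step 2 (light edges).** Assign each precinct uniformly to one of two sides, and let $B_{uv}$ indicate that $u$ and $v$ are on different sides. For each light edge $uv$, draw a Poisson variable $P_{uv}$ with mean
$$
\lambda_{uv}=\frac{2(1-4\gamma)Nz_{uv}}{a_ua_v},
$$
and create $P_{uv}B_{uv}Y_uY_v$ copies of $uv$. Put $T_v=\sum_{u:\,uv\text{ light}}P_{uv}B_{uv}Y_u$. Delete all copies at every $v$ with $T_v>N$. Apply Lemma 3 to the remaining multigraph to obtain $M''$. Let $M^\circ$ consist of $M''$ and the heavy edges of $M'$.
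- **Step 3 (repair).** Mark each light edge $e$ independently with probability $2b_e$. Output the set $M^*$ of edges that are marked or belong to $M^\circ$, and that share no end with any other marked edge.

## 4. Correctness of the Sampler

We analyze the three steps in order. The first lemma also shows that $a_v>0$ and $2b_e\le1$, so Algorithm 2 is well defined.

**Lemma 4.** *Every heavy edge satisfies $\Pr(e\in M')\ge(1-3\gamma)z_e$. Every precinct $v$ satisfies*

$$
a_v\ge(1-2\gamma)\max\{\ell_v,\gamma\}\ge\frac\gamma2,\qquad
\sum_{u\in V}|\operatorname{Cov}(Y_u,Y_v)|\le9L,\qquad
\sum_{u:\,uv\text{ light}} b_{uv}\le\gamma^2. \tag{4.1}
$$

*Proof.* Every edge of $G'$ has $z'_e\ge\gamma^{13}/2$. Hence $\mu_e/N\ge z'_e-2/N\ge(1-\gamma)z'_e$. Lemma 2 and (3.1) give $\Pr(e\in M')\ge(1-2\gamma)z'_e$. This proves the claim for heavy edges. It also proves the bound on $a_v$, because $z'_{vv'}\ge\max\{\ell_v,\gamma\}$.

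The covariance bound follows from Lemma 2. Finally,

$$
\sum_ub_{uv}\le\gamma^{13}\cdot4\gamma^{-2}\cdot9L\le36\gamma^9\le\gamma^2 . \qquad\square
$$

**Lemma 5.** *The set $M^\circ$ is a matching, and every light edge satisfies*

$$
\Pr(e\in M^\circ)\ge(1-6\gamma)z_e-b_e .
$$

*Proof.* The multigraph created in Step 2 is bipartite, and $v$ has degree $Y_vT_v$ in it. After the deletions all degrees are at most $N$, so Lemma 3 applies. The matching $M''$ uses only reserved precincts, which meet no heavy edge of $M'$. Thus $M^\circ$ is a matching.

We next show that deletions are rare. Fix $v$, and let sums over $u$ range over its light neighbours. By (4.1),

$$
\mathbb E T_v=\frac12\sum_u\lambda_{uv}a_u=(1-4\gamma)N\frac{\ell_v}{a_v}\le(1-2\gamma)N .
$$

Also $\lambda_{uv}\le8N\gamma^{-2}z_{uv}$ and $\sum_uz_{uv}^2\le\gamma^{13}$, so

$$
\sum_u\lambda_{uv}^2\le64N^2\gamma^9 .
$$

Given $\mathbf Y$ and the sides, $T_v$ is Poisson with mean $\Lambda=\sum_u\lambda_{uv}B_{uv}Y_u$. For fixed $v$, the variables $B_{uv}$ are independent fair bits, independent of $\mathbf Y$. Conditioning on $\mathbf Y$ gives

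$$
\operatorname{Var}\Lambda\le\frac14\sum_u\lambda_{uv}^2+\frac14\operatorname{Var}\Big(\sum_u\lambda_{uv}Y_u\Big)
\le\frac{1+9L}{4}\sum_u\lambda_{uv}^2\le160N^2\gamma^7 .
$$

The middle inequality uses (4.1) and $\lambda\lambda'\le(\lambda^2+\lambda'^2)/2$. Therefore $\operatorname{Var}T_v=\mathbb E\Lambda+\operatorname{Var}\Lambda\le161N^2\gamma^7$. Chebyshev's inequality yields

$$
\Pr(T_v\ge N)\le\frac{161N^2\gamma^7}{4\gamma^2N^2}\le41\gamma^5. \tag{4.2}
$$

A Poisson variable $P$ of mean $\lambda$ satisfies $\mathbb E[Pf(P)]=\lambda\,\mathbb Ef(P+1)$. Raising $P_{uv}$ by one raises $T_v$ by at most one, so

$$
\mathbb E\big[P_{uv}\mathbf 1\{T_v>N\}\big]\le\lambda_{uv}\Pr(T_v\ge N).
$$

Applying this at both ends, the expected number of deleted copies of $uv$ is at most

$$
82\gamma^5\lambda_{uv}\le656\gamma^3Nz_{uv}\le\gamma Nz_{uv}.
$$

The expected number of created copies is

$$
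\tfrac12\lambda_{uv}\big(a_ua_v+\operatorname{Cov}(Y_u,Y_v)\big)\ge N\big((1-4\gamma)z_{uv}-b_{uv}\big).
$$

By Lemma 3, $\Pr(uv\in M'')$ equals $\rho^k/N$ times the expected number of remaining copies. Hence it is at least

$$
(1-\gamma)\big((1-5\gamma)z_{uv}-b_{uv}\big)\ge(1-6\gamma)z_{uv}-b_{uv}. \qquad\square
$$

*Proof of Theorem 1.* Suppose that two edges of $M^*$ share an end. Then neither is marked, so both lie in $M^\circ$, contradicting Lemma 5. Thus $M^*$ is a matching.

*Marginals.* We claim that each edge $e$ is marked or in $M^\circ$ with probability at least $(1-6\gamma)z_e$. For heavy edges this follows from Lemma 4. For a light edge, write $p=\Pr(e\in M^\circ)$, so that the probability in question is $p+2b_e(1-p)$. If $p\ge1/2$, it exceeds $z_e$. Otherwise it is at least $p+b_e$, and Lemma 5 proves the claim.

Independently of this event, no edge adjacent to $e$ is marked with probability at least $1-4\gamma^2$, by (4.1). Hence $\Pr(e\in M^*)\ge(1-7\gamma)z_e$. Deleting edges independently, with suitable fixed probabilities, gives a matching $\widetilde M$ with marginals exactly $(1-7\gamma)\mathbf z$. A further such thinning gives $(1-\varepsilon)\mathbf z$.

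*Radius.* Each pendant vertex is simulated by its neighbour. Algorithm 2 performs $2k$ rounds of halving and a constant number of operations between neighbours. Its radius is therefore $O(kL)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

*Budget.* Suppose that $m\ge1$. We have $|\widetilde M|\le S$, where

$$
S=\sum_{e\text{ heavy}}\mu_e+\sum_{e\text{ light}}P_e+\#\{\text{marked edges}\}.
$$

Since $b_e\le\gamma^{-2}z_e$, we get $\mathbb ES\le(N+8N\gamma^{-2}+2\gamma^{-2})m\le\gamma^{-18}m$. The variable $S$ is a nonnegative constant plus independent Poisson and Bernoulli variables, so $\operatorname{Var}S\le\mathbb ES$. Thus $\mathbb E|\widetilde M|^2\le2\gamma^{-36}m^2$.

Put $k'=\lceil40\log_2(1/\gamma)\rceil$ and $L'=\lceil2k'/\gamma\rceil$. Draw $2^{k'}$ independent copies of $\widetilde M$. Their average size $A$ has mean $(1-7\gamma)m$ and variance at most $2\gamma^4m^2\le\gamma^3m^2$. Run the tournament on these copies with parameter $L'$, and call its output $\widehat M$. The radius keeps the same order.

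Apply Lemma 2 conditionally on the copies. For a constant $\theta\in[1-\gamma,1]$, the marginals of $\widehat M$ are $\theta(1-7\gamma)\mathbf z$. The conditional mean of $|\widehat M|$ is $\theta A$, and its conditional variance is at most $9L'A$. Therefore

$$
\Pr(|\widehat M|>m)\le\frac{\gamma^3m^2+9L'm}{49\gamma^2m^2}\le\gamma+\frac{L'}{\gamma^2m}.
$$

Thinning $\widehat M$ to marginals $(1-\varepsilon)\mathbf z$ can only reduce its size. This proves (2.2). □

## 5. The Range of Coordination

### 5.1. A lower bound on a line

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is an instance on a path, with a feasible coverage $\mathbf c$, for which the following holds. If a $d$-dependent deployment protects every target $j$ with probability at least $(1-\varepsilon)c_j$, then $d\ge\frac{3}{80\varepsilon}-6$.*

*Proof.* The bound is trivial unless $1/(80\varepsilon)>1$. Let $s$ be the largest odd integer smaller than $1/(80\varepsilon)$. Take the path

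$$
u_0,p_0,q_0,\ u_1,p_1,q_1,\ \dots,\ u_s,p_s,q_s,\ u_{s+1},
$$

with one target per precinct and $m=3(s+1)/2$. The matching that misses only $u_{s+1}$ can protect every $q_i$ and every $p_i$ with $i$ even. The matching that misses only $u_0$ can protect every $q_i$ and every $p_i$ with $i$ odd. Their average gives $c(q_i)=1$, $c(p_i)=1/2$ and $c(u_i)=0$.

Let $A_i$ be the event that $p_i$ is protected. If $p_i,q_i,p_{i+1},q_{i+1}$ were all protected, both $q_i$ and $p_{i+1}$ would be paired with $u_{i+1}$. Hence $\Pr(A_i\cap A_{i+1})\le2\varepsilon$. Since each event has probability at least $(1-\varepsilon)/2$, the probability that neither occurs is at most $3\varepsilon$.

As $s$ is odd, $A_0\cap A_s$ implies that, for some $i<s$, both or neither of $A_i$ and $A_{i+1}$ occur. Thus

$$
\Pr(A_0\cap A_s)\le5\varepsilon s<\tfrac1{16}\le\Pr(A_0)\Pr(A_s).
$$

The states of $p_0$ and $p_s$ are therefore dependent, and $d\ge3s\ge\frac3{80\varepsilon}-6$. □

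### 5.2. Planar graphs

On planar graphs, the district method of Section 1.1 matches this bound. We use the sparse covers of [4]. There is a constant $\kappa$ such that, for every integer $R\ge1$, every planar graph has vertex sets $U_i$ with three properties:

- each $U_i$ has diameter at most $\kappa R$;
- each vertex lies in at most $\kappa$ of the sets;
- each ball of radius $R$ is contained in one of the sets.

We combine them with the exponential clocks of [2].

**Theorem 3.** *If $G$ is planar, $\mathbf z\in\mathcal P(G)$ and $\varepsilon\in(0,1/2]$, there is an $O(1/\varepsilon)$-local matching with marginals $(1-\varepsilon)\mathbf z$.*

*Proof.* Take $R=\lceil2\kappa/\varepsilon\rceil$ and put $\phi_i(v)=\min\{R,\operatorname{dist}(v,V\setminus U_i)\}$. A fixed vertex of each $U_i$ draws a unit exponential variable $\xi_i$ and a matching $W_i$ with marginals $\mathbf z$, all independently. Precinct $v$ chooses the set $U_i\ni v$ that minimizes $\xi_i/\phi_i(v)$. Keep $uv$ if both ends choose the same $i$ and $uv\in W_i$. The result is an $O(R)$-local matching.

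For an edge $uv$, let $\alpha_i\le\beta_i$ be the two values $\phi_i(u),\phi_i(v)$. Both ends choose $i$ whenever $\xi_i/\alpha_i<\xi_j/\beta_j$ for all $j\ne i$, where division by zero gives $\infty$. This has probability at least $\alpha_i/\sum_j\beta_j$. Now $\sum_i(\beta_i-\alpha_i)\le2\kappa$ and $\sum_j\beta_j\ge R$. The ends therefore agree with probability at least $1-\varepsilon$, and thinning completes the proof. □

### 5.3. Teams of three

Now let a team consist of three mutually adjacent precincts. A deployment is a set of disjoint triangles, each protecting one target in its precincts.

**Theorem 4.** *There is $\varepsilon_0>0$ such that, for infinitely many $n$, there is a 4-regular graph on $3n$ precincts with the following property. For a coverage $\mathbf c$ that is the average of two deployments of $n$ teams, every $d$-dependent deployment with coverage at least $(1-\varepsilon_0)\mathbf c$ has $d\ge\log_4n-7$.*

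*Proof.* There is $h>0$ such that, for infinitely many $n$, some simple cubic bipartite graph $H$ with sides $P,Q$ of size $n$ has at least $h|S|$ edges leaving every vertex set $S$ with $|S|\le n$. The graphs of [13] are an example.

Let $G$ be the line graph of $H$, with one target per precinct. Its triangles are exactly the stars of $H$. A deployment thus corresponds to an independent set $I$ of $H$, each of whose vertices protects one incident edge. In particular, $|I|\le n$.

Choose greedily $A\subseteq P$ and $B\subseteq Q$, each of size at least $n/7$, so that no two vertices of the same set have a common neighbour. In the first deployment, $I=P$ and no protected edge meets $B$. In the second, $I=Q$ and no protected edge meets $A$. Their average $\mathbf c$ has total $n$. It sums to $|A|/2$ on the edges meeting $A$, and to $|B|/2$ on those meeting $B$.

Put $\varepsilon_0=1/(28(1+6/h))$, and consider a deployment as in the statement. Let $t=n-|I|$, so that $\mathbb Et\le\varepsilon_0n$. Let $X_A$ and $X_B$ count the protected edges meeting $A$ and $B$. Since at most $n$ edges are protected,

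$$
\mathbb EX_A\le n-(1-\varepsilon_0)(n-|A|/2)\le|A|/2+\varepsilon_0n,
$$

and likewise for $B$.

Exactly $3|Q\setminus I|-3|P\cap I|=3t$ edges leave the set $(P\cap I)\cup(Q\setminus I)$. By expansion, this set or its complement has at most $3t/h$ vertices. Hence $|Q\setminus I|\le3t/h$ or $|P\setminus I|\le3t/h$.

By Markov's inequality, $t\le2\varepsilon_0n$ with probability at least $1/2$. On that event, $X_A\ge|A|-6\varepsilon_0n/h$ or $X_B\ge|B|-6\varepsilon_0n/h$. One of the two variables then exceeds its mean by at least $n/28$.

A ball of radius $d$ in $G$ contains at most $4^{d+1}$ precincts, so each variable has variance at most $3n\cdot4^d$. Chebyshev's inequality gives

$$
\frac12\le2\cdot\frac{3n\cdot4^d}{(n/28)^2}.
$$

Thus $4^d\ge n/9408\ge n/4^7$. □

The coverages in Theorems 2 and 4 are optimal for suitable zero-sum games. When $c_j>0$, pay the defender $1/c_j$ if the attacked target $j$ is protected, and $0$ otherwise. When $c_j=0$, always pay $1$. Both games have value $1$, and guaranteeing $1-\varepsilon$ is equivalent to having coverage at least $(1-\varepsilon)\mathbf c$.

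## 6. Conclusions

When resources are combined in pairs and the number of patrols may fluctuate, every feasible coverage can be realized up to a factor $1-\varepsilon$ by sharing randomness over a distance nearly linear in $1/\varepsilon$. This holds even on graphs that admit no good division into districts. Two matchings differ along paths and cycles, which can be cut cheaply. Two packings of triangles can differ along an expander, and the result fails for them.

The results are structural. The constants in Algorithm 2 are large, and we make no claim about the time needed to compute its exact thinning probabilities. It remains open whether the factor $\log^2(1/\varepsilon)$ can be removed on general graphs.

## Appendix A. Proof of Lemma 1

In a component with at most $2L$ items we have $\pi_x=0$. In a larger component, consider the $L-1$ positions on each side of $x$. The items in these positions are distinct. If the component ends earlier, fill the missing positions with dummy items carrying independent labels. This can only increase the probability that $x$ is cut.

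If $x$ is cut, one of two events occurs:

1. All $L-1$ items to its left have larger labels. This has probability $1/L$.
2. For some $i\in\{0,\dots,L-2\}$, the first smaller label to its left is at distance $i+1$, and the $L-1-i$ items to its right have larger labels. Among these $L+1$ consecutive items, the leftmost is then the smallest and $x$ is the second smallest. For each $i$ this has probability $1/(L(L+1))$.

Therefore

$$
\pi_x\le\frac1L+\frac{L-1}{L(L+1)}=\frac2{L+1}=1-\rho .
$$

Adjacent uncut items lie on opposite sides of the same piece, so they are not both kept. Item $x$ is kept with probability $(1-\pi_x)\cdot\frac12\cdot\frac{\rho}{1-\pi_x}=\frac\rho2$.

It remains to check locality. The ball of radius $2L$ around $x$ shows whether its component has at most $2L$ items, and in that case it contains the whole component. Otherwise, every $L$ consecutive items include a cut item. If $x$ is uncut, its piece and the cut items bounding it then lie within distance $L-1$ of $x$. Whether an item is cut depends only on the labels within distance $L-1$ of that item. The same ball therefore determines the piece, its coin and $\pi_x$. □

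## Appendix B. Proof of Lemma 2

Let $n_e^{(i)}$ count the current matchings containing $e$ after round $i$, and let $\mathcal F_i$ be the history up to that round. Then $n_e^{(0)}=\mu_e$ and $n_e^{(k)}=X_e$. By Lemma 1,

$$
Z_e^{(i)}=(\rho/2)^{k-i}\,n_e^{(i)}
$$

is a martingale. This gives $\mathbb EX_e=\rho^k\mu_e/N$ and $\mathbb En_e^{(i-1)}\le2^{1-i}\mu_e$. Increments from different rounds are orthogonal, so

$$
\operatorname{Cov}(X_e,X_f)=\sum_{i=1}^k\mathbb E\operatorname{Cov}\big(Z_e^{(i)},Z_f^{(i)}\mid\mathcal F_{i-1}\big).
$$

Given $\mathcal F_{i-1}$, two items at conflict distance greater than $4L$ are kept independently. Each item is therefore correlated with at most $8L+1\le9L$ items, itself included. Each of these covariances has absolute value at most $1/4$. Hence

$$
\sum_f\big|\operatorname{Cov}\big(Z_e^{(i)},Z_f^{(i)}\mid\mathcal F_{i-1}\big)\big|\le4^{\,i-k}\cdot\frac{9L}4\,n_e^{(i-1)} .
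$$

Taking expectations and summing over the rounds,

$$
\sum_f|\operatorname{Cov}(X_e,X_f)|\le\frac{9L}{4}\,\mu_e\sum_{i=1}^k2^{\,i+1-2k}\le9L\frac{\mu_e}{N}. \qquad\square
$$
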